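# Lower bounds on the number of variables in ideal formulations for disjunctive constraints admitting a network representation

Claude

*Autonomous unpublished manuscript*

**Abstract** If a union of $m$ polytopes in $\mathbb R^n$ has a network representation, its Cayley embedding has two standard descriptions. The cut formulation has no auxiliary variables but may have exponentially many inequalities. The flow formulation is of polynomial size but has up to $mn$ auxiliary variables. We study what lies between them. Suppose the polytopes are matroid polytopes with connected components of bounded size. Suppose also that the variables can be coloured with a bounded number of colours so that no component has two variables of the same colour. For every such disjunction, we show that the least number of variables in a polynomial-size formulation of the embedding is $n+m+M$ up to a polylogarithmic factor, where $M$ is the number of distinct components. For every $m$ polynomial in $n$, this gives explicit disjunctions of cardinality constraints whose embeddings need $mn/\mathrm{polylog}(n)$ variables. For $m\le n/3$, we obtain the same bound for all sharp MIP formulations of polynomial size, however they encode the alternatives. The lower bounds also hold for convex constraints of bounded arity.

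**Keywords** Disjunctive programming · Extended formulations · Polymatroids · Lower bounds

**Mathematics Subject Classification** 90C11 · 90C57 · 52B40

## 1 Introduction

A disjunctive constraint has the form

$$x\in\bigcup_{i=1}^m P_i, \tag{1}$$

where $P_1,\dots,P_m\subset\mathbb R^n$ are nonempty polytopes. The formulation of Balas [2] and of Jeroslow and Lowe [14] introduces a binary variable $\lambda_i$ and a copy of $x$ for each alternative. It is ideal, and its LP relaxation projects onto the Cayley embedding

$$P^{emb}:=\operatorname{conv}\Big(\bigcup_{i=1}^m P_i\times\{\epsilon^i\}\Big), \tag{2}$$

where $\epsilon^i$ is the $i$th unit vector of $\mathbb R^m$. Its drawback is the $mn$ copied variables, and much work on MIP formulations aims at avoiding them.

Kis and Horváth [15] removed the copies for disjunctions with a *network representation*. There, $P_i$ consists of the vectors that a source can deliver to the nodes $1,\dots,n$ through a capacitated tree. Let $r_i(U)$ be the maximum flow that the $i$th tree can send to the node set $U$. Then

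$$P^{emb}=\Big\{(x,\lambda)\ge0:\ \sum_{i}\lambda_i=1,\ \ x(U)\le\sum_{i}\lambda_i r_i(U)\ \ \forall U\subseteq\{1,\dots,n\}\Big\}, \tag{3}$$

and they determined which of these cut inequalities define facets. There may be exponentially many. Keeping the flows as variables gives a description of polynomial size, but brings back the copies.

It is natural to hope for a compromise with polynomially many inequalities and, say, $O(n+m)$ variables. As an example, take two periodic schedules $x,y\in[0,1]^{\mathbb Z_q}$ that must not overlap after a suitable shift:

$$\bigvee_{i\in\mathbb Z_q}\ \bigwedge_{u\in\mathbb Z_q}\ \big(x_u+y_{u+i}\le1\big). \tag{4}$$

The cut formulation has $3q$ variables, and the flow formulation has $\Theta(q^2)$. We will see that every linear formulation of the embedding with polynomially many inequalities has $\Omega(q^2/\log^4q)$ variables.

*Main results of the paper.* Suppose each $P_i$ is a product of integral polymatroids on *blocks* of at most $\ell$ variables, each block having rank at most $\rho$. Suppose the variables are coloured with $h$ colours so that no block has two variables of the same colour. Let $M$ be the number of distinct blocks that are *essential*, meaning that the alternating sum of the rank function over the subsets of the block is nonzero. For fixed $\ell$, $\rho$ and $h$, Theorem 1 shows that every formulation of $P^{emb}$ with $N$ inequalities has

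$$\Omega\Big(\frac{M}{(\log n\cdot\log(nN))^{\ell}}\Big) \tag{5}$$

variables. The auxiliary variables are arbitrary and need not be flows. The theorem also covers convex constraints that each involve boundedly many affine forms, and relaxations that violate the cut inequalities by a bounded amount.

For matroids, every connected component with at least two elements is essential. Merging equal components of different alternatives gives an ideal formulation with $O(n+m+M)$ variables and inequalities. Thus, for fixed $\ell$ and $h$, merging is optimal up to a polylogarithmic factor *on every instance* (Theorem 2). In the worst case nothing can be merged, and $mn/\mathrm{polylog}(n)$ variables are needed.

The best earlier bound that we know for polynomial-size formulations of disjunctions is $\Omega(n)$, proved for two polytopes by Conforti, Di Summa and Faenza [7]. Their proof counts facets, which cannot give a bound like (5), since (3) has at most $2^n+n+m$ inequalities. We use a different argument. In a formulation with $D$ variables, each cut inequality follows from at most $D+1$ constraints. We show that, for a random cut, a single constraint can account for only polylogarithmically many blocks on average, unless $N$ is very large.

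Section 2 reviews earlier work, and Sect. 3 develops the tools. The main results are proved in Sect. 4 and applied in Sect. 5. Section 6 lists the cases that remain open.

### 1.1 Terminology

Let $[n]=\{1,\dots,n\}$ and $x(U)=\sum_{j\in U}x_j$. We write $\log$ for the binary and $\ln$ for the natural logarithm. For $B,U\subseteq[n]$, let $\chi_B(U)=(-1)^{|B\cap U|}$, and write $\chi_u$ for $\chi_{\{u\}}$. For a function $f$ on the subsets of $[n]$, $\mathbb Ef$ is its mean at a uniformly random subset.

A *rank function* is a nondecreasing submodular function $r$ with $r(\emptyset)=0$. Its *polymatroid* is
$$P(r)=\{x\ge0:x(U)\le r(U)\ \forall U\subseteq[n]\}.$$
A point $x\in P(r)$ is *tight* on $U$ if $x(U)=r(U)$, and it is a *base* if it is tight on $[n]$. The maximum-flow functions in (3) are rank functions [17].

A MIP formulation of (1) is *ideal* if the integer variables are integral at every vertex of its LP relaxation. It is *sharp* if its continuous relaxation projects onto $\operatorname{conv}(\bigcup_iP_i)$. An ideal formulation with a bounded relaxation is sharp.

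## 2 Previous work

Vielma [21] introduced embedding formulations, in which the alternatives are labelled by distinct binary vectors, and extended the approach to convex sets in [22]. Huchette and Vielma [13] obtained small ideal formulations for many unions of faces of a simplex. Anderson et al. [1] used ideal non-extended formulations with exponentially many inequalities for neural networks. The facets for network representations were characterized in [15]. Kronqvist, Misener and Tsay [16] proposed formulations that interpolate between big-M and the convex hull, trading strength for size.

The closest result to ours is that of Conforti, Di Summa and Faenza [7]. They observed that a formulation with $N$ inequalities and $p$ auxiliary variables projects onto a polytope with at most $(N+1)^{p+1}$ facets. They then constructed two polytopes in $\mathbb R^n$, each with polynomially many facets, whose Cayley embedding has $n^{\Omega(n)}$ facets. For fixed $m$ their bound is better than ours. Our bound grows linearly with $m$ and holds for polytopes given by disjoint cardinality constraints.

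Most lower bounds for extended formulations concern the number of inequalities and rest on the factorization theorem of Yannakakis [23]; see, e.g., [10]. Hildebrand, Weismantel and Zenklusen [11] bounded the number of integer variables. Neither kind of result limits the number of continuous variables for a polytope that has a compact formulation.

Several ideas in our proof come from elsewhere.

- The trade-off between the number of available summands and the number used for one query is familiar from range searching [6].
- Rounding a factorization to a finite net was used by Rothvoß [19].
- Chan, Lee, Raghavendra and Steurer [5] used entropy to show that a function of large mean is significantly biased in only few coordinates.
- Leaving one coordinate of each block undetermined comes from lower bounds for set disjointness [3,18], which were applied to formulations in [4].

The additional difficulty here is that the biased coordinates must be chosen for all $m$ alternatives at once. We achieve this in Definition 3 and Proposition 5.

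## 3 Preliminaries

We use two facts about polymatroids, for which see [9] and [20, Chapter 44].

**(F1)** For every chain of subsets, $P(r)$ has a base that is tight on all members of the chain. If $r$ is integer valued, the base can be chosen integral.

**(F2)** $P(r+r')=P(r)+P(r')$ for any two rank functions.

From now on, $P_i=P(r_i)$ for integer-valued rank functions $r_1,\dots,r_m$ on $[n]$, with $n\ge2$. By (F2), the description (3) holds in this generality. Let $P^{emb}_=$ be the face of $P^{emb}$ on which $x([n])=\sum_i\lambda_ir_i([n])$. It is the Cayley embedding of the base polytopes.

**Definition 1** An *$(\ell,\rho,h)$ block structure*, with $\ell\ge2$ and $\rho\ge1$, consists of partitions $\Pi_1,\dots,\Pi_m$ of $[n]$ and a colouring of $[n]$ with $h$ colours such that, for each $i$:

(i) $r_i(U)=\sum_{B\in\Pi_i}r_i(U\cap B)$ for all $U$;

(ii) $|B|\le\ell$ and $r_i(B)\le\rho$ for all $B\in\Pi_i$;

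(iii) the elements of each $B\in\Pi_i$ have distinct colours.

A set $B$ with $|B|\ge2$ is an *essential block* if, for some $i$, we have $B\in\Pi_i$ and
$$\beta_i(B):=\sum_{A\subseteq B}(-1)^{|A|}r_i(A)\ne0.$$
We write $M$ for the number of essential blocks. A set that occurs in several partitions is counted once.

**Definition 2** A *system with $D$ variables and $N$ constraints of arity $k$*, where $N,k\ge1$, is a set
$$Q=\{z\in S:\ A_g(z)\in C_g,\ g=1,\dots,N\}.$$
Here $S\subseteq\mathbb R^D$ is an affine subspace, each $A_g:\mathbb R^D\to\mathbb R^k$ is affine, and each $C_g$ is convex. The coordinates of $z$ include $x$ and $\lambda$.

The system is a *formulation* of a polytope if it projects onto that polytope. It is a *$\Delta$-approximate formulation*, for $\Delta\ge0$, if its projection contains $P^{emb}_=$ and satisfies
$$x(U)\le\sum_i\lambda_ir_i(U)+\Delta\qquad\text{for all }U\subseteq[n].$$

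Linear inequalities have arity 1, and equations are not counted. Every formulation of $P^{emb}$ or of $P^{emb}_=$ is $0$-approximate.

We begin with the upper bound.

**Proposition 1** *Let $\mathcal W$ be a family of subsets of $[n]$. Suppose $r_i(U)=\sum_{W\in\mathcal W}r_{i,W}(U\cap W)$ for all $i$ and $U$, where $r_{i,W}$ is a rank function on $W$. Then*

$$x=\sum_{W\in\mathcal W}x^W,\quad \sum_i\lambda_i=1,\quad\lambda\ge0,\quad x^W\ge0,\quad x^W(A)\le\sum_i\lambda_ir_{i,W}(A)\ \ \forall A\subseteq W \tag{6}$$

*is a formulation of $P^{emb}$, where $x^W\in\mathbb R^W$ is padded with zeros. It has $\sum_W|W|$ auxiliary variables and at most $m+\sum_W2^{|W|+1}$ inequalities, and $\lambda$ is integral at its vertices.*

*Proof* By (F2), the constraints on $x^W$ say that $x^W\in\sum_i\lambda_iP(r_{i,W})$. Hence every solution is a convex combination of solutions with $\lambda=\epsilon^i$. Again by (F2), the solutions with $\lambda=\epsilon^i$ project onto $\sum_WP(r_{i,W})=P_i$. □

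For the rest of this section, fix an $(\ell,\rho,h)$ block structure and a $\Delta$-approximate formulation $Q$. Put
$$\Lambda=\rho+\Delta,\qquad d=\min\{D+1,N\}.$$
For each $i$ and each integral base $x$ of $P_i$, fix a point $z(i,x)\in Q$ that projects to $(x,\epsilon^i)$. Let $Z$ be the finite set of these points.

The next proposition is the only place where the formulation is used.

**Proposition 2** *For every $0<\delta<1$ there are functions $f_a:2^{[n]}\to\{0,1\}$ and $s_a:Z\to\mathbb R_{\ge0}$, indexed by $a\in\mathcal A$, with the following properties.*

*(i) $|\mathcal A|\le N(3nd/\delta)^{k+1}$.*

*(ii) For each $U$, at most $d$ of the numbers $f_a(U)$ are nonzero.*

*(iii) For all $U$ and all $z=z(i,x)\in Z$,*
$$\Big|\Delta+r_i(U)-x(U)-\sum_{a\in\mathcal A}f_a(U)s_a(z)\Big|\le\delta\Lambda .$$

*Proof* Replace each $C_g$ by the polytope $\operatorname{conv}A_g(Z)\subseteq C_g$. This gives a polyhedron $Q'$ with $Z\subseteq Q'\subseteq Q$. The affine function
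$$\varphi_U=\Delta+\sum_i\lambda_ir_i(U)-x(U)$$
is nonnegative on $Q'$. By Farkas' lemma, it agrees on $S$ with a nonnegative combination of the constant 1 and the slack functions of the inequalities of $Q'$. The affine functions on $S$ form a space of dimension at most $D+1$. By Carathéodory's theorem, $D+1$ terms therefore suffice.

Group the terms according to the constraint $g$ they come from, assigning the constant to $g=1$. On $Z$ we obtain
$$\varphi_U=\sum_{g=1}^N\psi_{g,U},$$
with at most $d$ nonzero summands. Each $\psi_{g,U}$ is nonnegative. It lies in the space $F_g$ of functions on $Z$ spanned by 1 and the components of $A_g$, and $\dim F_g\le k+1$. Also $\psi_{g,U}\le\varphi_U\le\Delta+\rho n\le\Lambda n$ on $Z$.

Let $\gamma=\delta\Lambda/d$. In $\{\psi\in F_g:0\le\psi\le\Lambda n\}$, choose a maximal subset $Y_g$ containing $0$ whose members have pairwise distance greater than $\gamma$ in the maximum norm. Comparing volumes gives
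$$|Y_g|\le(1+2\Lambda n/\gamma)^{k+1}\le(3nd/\delta)^{k+1}.$$
Round each $\psi_{g,U}$ to a nearest member of $Y_g$. Zero summands stay zero, so the total error is at most $d\gamma=\delta\Lambda$.

Let $\mathcal A$ consist of the pairs $a=(g,s)$ with $0\ne s\in Y_g$. Put $s_a=s$, and let $f_a(U)=1$ if and only if $\psi_{g,U}$ was rounded to $s$. □

We now measure how much a function of $U$ reveals about a single coordinate. Fix parameters $\delta,\eta\in(0,1)$.

**Definition 3** Let $f:2^{[n]}\to[0,1]$, $u\in[n]$ and $G\subseteq[n]$. The *$(G,u)$-fibre* of $U$ is the family $\mathcal F$ of sets that agree with $U$ outside $G\cup\{u\}$. Put $b^f_G(U,u)=1$ if
$$\Big|\sum_{U'\in\mathcal F}f(U')\chi_u(U')\Big|>\delta\sum_{U'\in\mathcal F}f(U'),$$
and $b^f_G(U,u)=0$ otherwise.

Let $G$ be a random subset of the colour class of $u$, containing each element independently with probability $\eta$. Define
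$$\theta^f(U,u)=\mathbb E_G\,b^f_G(U,u),\qquad f^u(U)=f(U)\,\theta^f(U,u).$$
We iterate this operation by setting $f^{u_1\cdots u_j}=(f^{u_1\cdots u_{j-1}})^{u_j}$.

Note that $0\le f^u\le f$, and that $b^f_G(U,u)$ depends on $G$ only through $G\setminus\{u\}$. The definition uses the colouring but none of the partitions $\Pi_i$.

**Proposition 3** *Let $\kappa=2h/(\eta\delta^2)$ and $\mu=\mathbb Ef$. Then $\sum_{u\in[n]}\mathbb Ef^u\le\kappa\,\mu\ln(1/\mu)$, where $0\ln(1/0)=0$.*

*Proof* We may assume $\mu>0$. Draw $U$ from the distribution $\nu=f/(\mu2^n)$ and regard it as a 0/1 vector. Since $\nu\le1/(\mu 2^n)$, its entropy in nats satisfies $\mathsf H(U)\ge n\ln2-\ln(1/\mu)$.

Fix $G$, and let $U_{-G}$ denote the coordinates outside $G$. The chain rule and subadditivity give
$$\mathsf H(U)\le(n-|G|)\ln2+\sum_{u\in G}\mathsf H(U_u\mid U_{-G}).$$
A bit whose two probabilities differ by more than $\delta$ has entropy at most $\ln2-\delta^2/2$. Hence, for $u\in G$,
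$$\mathsf H(U_u\mid U_{-G})\le\ln2-\frac{\delta^2}2\,\mathbb E_\nu b^f_G(U,u).$$
Combining the three inequalities yields
$$\sum_{u\in G}\mathbb E_\nu b^f_G(U,u)\le2\delta^{-2}\ln(1/\mu).$$

Now average over the random subset $G$ of a colour class $V$. The event $u\in G$ is independent of $b^f_G(U,u)$, so
$$\eta\sum_{u\in V}\mathbb E_\nu\theta^f(U,u)\le2\delta^{-2}\ln(1/\mu).$$
Multiply by $\mu/\eta$ and sum over the $h$ colour classes. □

**Proposition 4** *Let $f_a$, $a\in\mathcal A$, be as in Proposition 2, and let $L\ge\max\{3,|\mathcal A|n^\ell\}$. Then, for $0\le j\le\ell$,*
$$\Phi_j:=\sum_{a\in\mathcal A}\ \sum_{(u_1,\dots,u_j)\in[n]^j}\mathbb Ef_a^{u_1\cdots u_j}\le d\,(2\kappa\ln L)^j .$$

*Proof* Proposition 2(ii) gives $\Phi_0\le d$. For all $\mu\ge0$ we have $\mu\ln(1/\mu)\le\mu\ln L+1/L$, since $y\ln(1/y)\le1$ for $y=\mu L$. The sum $\Phi_{j-1}$ has at most $L$ terms. Applying Proposition 3 to each of them gives
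$$\Phi_j\le\kappa(\Phi_{j-1}\ln L+1),$$
and the statement follows by induction. □

The last proposition fits the random sets of Definition 3 inside a set that meets each block of a given alternative at most once.

**Proposition 5** *Let $R$ be a positive integer, $\eta=1/(\ell R)$, and $B\in\Pi_i$. There are jointly distributed random sets $H$ and $G_{u,t}$, for $u\in B$ and $t\in[R]$, such that:*

*(i) $H$ is disjoint from $B$ and has at most one element in each block of $\Pi_i$;*

*(ii) $G_{u,t}\subseteq H$ for all $u$ and $t$;*

*(iii) for each fixed $u\in B$, the sets $G_{u,1},\dots,G_{u,R}$ are independent, and each is distributed as $G\setminus\{u\}$ in Definition 3.*

*Proof* Give each $v\notin B$ a random set $T_v\subseteq[R]$ containing each index independently with probability $\eta$. Then $\Pr[T_v\ne\emptyset]\le1/\ell$. A block has at most $\ell$ elements, so within each block we can couple the sets $T_v$ so that at most one is nonempty. Do this independently for the different blocks of $\Pi_i\setminus\{B\}$.

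Let $H=\{v:T_v\neq\emptyset\}$. Let $G_{u,t}$ consist of those $v\notin B$ that have the colour of $u$ and satisfy $t\in T_v$. Then (i) and (ii) are immediate.

Elements of one colour lie in different blocks, so their sets $T_v$ are independent. Moreover, $u$ is the only element of its colour in $B$. This proves (iii). □

## 4 Main results

**Theorem 1** *For every $\ell\ge2$ there is a constant $C$ with the following property. Suppose the integer-valued rank functions $r_1,\dots,r_m$ on $[n]$, $n\ge2$, have an $(\ell,\rho,h)$ block structure with $M$ essential blocks. Then every $\Delta$-approximate formulation with $D$ variables and $N$ constraints of arity $k$ satisfies*

$$\min\{D,N\}\ \ge\ \frac{M}{\big(C\,h\,(\rho+\Delta)^5\,\log n\,(\log N+k\log n)\big)^{\ell}} . \tag{7}$$

*Proof* We keep the notation of Sect. 3. Since $M\le n^\ell$ and $\min\{D,N\}\ge d/2$, we may assume $d\le n^\ell$. Choose

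$$\delta=\frac1{2^{\ell+4}\,\ell\,\Lambda},\qquad R=\Big\lceil\delta^{-2}\ln\frac{2n^\ell}{\delta}\Big\rceil,\qquad\eta=\frac1{\ell R},$$

and take the functions $f_a$ and $s_a$ from Proposition 2. We will show that each essential block $B=\{u_1,\dots,u_p\}$ satisfies

$$\sum_{a\in\mathcal A}\mathbb Ef_a^{u_1\cdots u_p}\ \ge\ \frac1{2^{\ell+2}\Lambda}, \tag{8}$$

and then compare with Proposition 4.

Fix $B$, and fix $i$ with $B\in\Pi_i$ and $\beta_i(B)\ne0$. Let $U$ be a uniformly random subset of $[n]$. Independently of $U$, draw the sets $H$ and $G_{u,t}$ of Proposition 5.

We construct an integral base $x$ of $P_i$ block by block. On $B$ we take a fixed integral base $x^B$. On any other block $B'\in\Pi_i$, consider the chain
$$(U\setminus H)\cap B'\ \subseteq\ (U\cup H)\cap B'.$$
Using (F1), take an integral base that is tight on both sets, chosen by a rule that depends only on these sets. They differ in at most one element, so $U\cap B'$ is one of them. Therefore

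$$r_i(U)-x(U)=r_i(U\cap B)-x^B(U\cap B)=:\varphi(U)\in[0,\rho]. \tag{9}$$

Put $w_a=s_a(z(i,x))$. The key property of this construction is that *$w_a$ depends only on $H$ and $U\setminus(H\cup B)$.* By Proposition 2(iii) and (9),

$$\Big|\Delta+\varphi(U)-\sum_aw_af_a(U)\Big|\le\delta\Lambda,\qquad\text{and so}\qquad\sum_aw_af_a(U)\le2\Lambda . \tag{10}$$

For $0\le j\le p$, write $f_{a,j}=f_a^{u_1\cdots u_j}$, with $f_{a,0}=f_a$. Define
$$\tau_j=\mathbb E\Big[\chi_B(U)\sum_aw_af_{a,j}(U)\Big],$$
where the expectation is over $U$ and all the random sets.

**Claim 1** $|\tau_0|\ge2^{-\ell}-\delta\Lambda$.

*Proof* Since $p\ge2$, the function $\chi_B$ is orthogonal to the constants and to $U\mapsto x^B(U\cap B)$. Hence
$$\mathbb E[\chi_B\cdot(\Delta+\varphi)]=2^{-p}\beta_i(B).$$
As $\beta_i(B)$ is a nonzero integer, the claim follows from (10). □

**Claim 2** $|\tau_{j-1}-\tau_j|\le6\delta\Lambda$ *for $1\le j\le p$.*

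*Proof* Write $u=u_j$ and $e_a=f_{a,j-1}$, and set
$$\theta_a=\theta^{e_a}(U,u),\qquad b_{a,t}=b^{e_a}_{G_{u,t}}(U,u),\qquad\xi_a=\frac1R\sum_{t=1}^Rb_{a,t}-\theta_a .$$
Then $1-\theta_a=\frac1R\sum_t(1-b_{a,t})+\xi_a$, and therefore

$$\tau_{j-1}-\tau_j=\frac1R\sum_{t=1}^R\sum_a\mathbb E\big[\chi_B\,w_a\,e_a\,(1-b_{a,t})\big]+\mathbb E\Big[\chi_B\sum_aw_a\,e_a\,\xi_a\Big]. \tag{11}$$

Consider the first term, and fix $a$ and $t$. Condition on all the random sets of Proposition 5 and on the $(G_{u,t},u)$-fibre of $U$. Then $U$ is uniform on this fibre, and three quantities are constant on it:

- $w_a$, because $G_{u,t}\cup\{u\}\subseteq H\cup B$;
- $\chi_{B\setminus\{u\}}$, because $G_{u,t}\cap B=\emptyset$;
- $b_{a,t}$, by its definition.

If $b_{a,t}=0$, the mean of $e_a\chi_u$ on the fibre is at most $\delta$ times the mean of $e_a$ in absolute value. It follows that
$$\big|\mathbb E[\chi_B\,w_a\,e_a\,(1-b_{a,t})]\big|\le\delta\,\mathbb E[w_ae_a].$$
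Since $e_a\le f_a$, inequality (10) bounds the first term of (11) by $2\delta\Lambda$ in absolute value.

By (10), the second term is at most $2\Lambda\,\mathbb E\max_{a:f_a(U)=1}|\xi_a|$ in absolute value, where an empty maximum is 0. Condition on $U$. This fixes the indices in the maximum, and there are at most $d$ of them. By Proposition 5(iii), the variables $b_{a,1},\dots,b_{a,R}$ are now independent 0/1 variables with mean $\theta_a$. Hoeffding's inequality [12] gives $\Pr[|\xi_a|>\delta]\le2\exp(-2\delta^2R)$. Since $|\xi_a|\le1$,
$$\mathbb E\max_{a:f_a(U)=1}|\xi_a|\le\delta+2d\exp(-2\delta^2R)\le2\delta .$$
So the second term is at most $4\delta\Lambda$ in absolute value. □

The two claims give
$$|\tau_p|\ge2^{-\ell}-(6\ell+1)\delta\Lambda\ge2^{-\ell}-8\ell\delta\Lambda=2^{-\ell-1}.$$
If $f_{a,p}(U)>0$, then $f_a(U)=1$, and so $w_a\le2\Lambda$ by (10). Hence $|\tau_p|\le2\Lambda\sum_a\mathbb Ef_{a,p}$, which proves (8).

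Distinct essential blocks give distinct sequences $(u_1,\dots,u_p)$, and the functions $f_a^{u_1\cdots u_p}$ do not depend on $i$. We may therefore sum (8) over the essential blocks and apply Proposition 4 with $L=Nn^\ell(3n^{\ell+1}/\delta)^{k+1}$. This gives

$$\frac M{2^{\ell+2}\Lambda}\le\sum_{j=2}^\ell\Phi_j\le2d\,(2\kappa\ln L)^\ell . \tag{12}$$

With implied constants depending only on $\ell$,
$$\kappa=2h\ell R/\delta^2=O\big(h\Lambda^4\log(n\Lambda)\big),\qquad \ln L=O\big(\log N+k\log(n\Lambda)\big).$$
Finally, $\log(n\Lambda)=O(\Lambda^{1/4}\log n)$ and $\Lambda\le(\Lambda^{1/2})^{\ell}$. Substituting these estimates into (12) gives (7). □

**Remark 1** The condition $\beta_i(B)\ne0$ cannot be omitted. On a three-element block, the rank function $\min\{2|A|,3\}$ is not a sum over disjoint parts, but its alternating sum is zero. It equals the sum of $\min\{|A\cap W|,1\}$ over the three pairs $W$ in the block. By Proposition 1, $O(n^2)$ auxiliary variables then suffice, even if $\Theta(n^3)$ distinct blocks of this kind occur.

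For matroids this cannot happen, and the upper and lower bounds meet.

**Theorem 2** *Fix $\ell\ge2$, $h\ge1$ and $c\ge1$. Let $P_1,\dots,P_m$ be independent set polytopes of matroids on $[n]$, $n\ge2$, whose connected components have at most $\ell$ elements. Suppose $[n]$ can be coloured with $h$ colours so that the elements of every component have distinct colours. Let $M$ be the number of distinct sets of size at least two that occur as components. Then:*

*(i) $P^{emb}$ has a linear formulation with $O(n+m+M)$ variables and inequalities, in which $\lambda$ is integral at all vertices;*

*(ii) every formulation of $P^{emb}$ with at most $(n+m)^c$ constraints of arity at most $c$ has*
$$\Omega\Big(\frac{n+m+M}{\log^{2\ell}(n+m)}\Big)$$
*variables.*

*The implied constants depend only on $\ell$, $h$ and $c$.*

*Proof* For (i), apply Proposition 1 with $\mathcal W$ the family of all distinct components. Let $r_{i,W}$ be the restriction of $r_i$ to $W$ if $W$ is a component of the $i$th matroid, and zero otherwise. There are at most $n+M$ sets in $\mathcal W$, each of size at most $\ell$.

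For (ii), the components form an $(\ell,\ell,h)$ block structure. Crapo [8] proved that a matroid with rank function $r$ on a set $B$ with $|B|\ge2$ is connected if and only if $\sum_{A\subseteq B}(-1)^{|A|}r(A)\ne0$. Hence all $M$ sets are essential. Theorem 1 gives $D=\Omega(M/\log^{2\ell}(n+m))$, and trivially $D\ge n+m$. □

## 5 Applications

Throughout this section, $\ell$ and $h$ are fixed, and implied constants may depend on them.

### 5.1 Logical constraints

Consider the disjunction

$$\bigvee_{i=1}^m\ \bigwedge_{E\in\mathcal E_i}\Big(\sum_{j\in E}x_j\le p_{i,E}\Big),\qquad x\in[0,1]^n, \tag{13}$$

where each $\mathcal E_i$ is a family of pairwise disjoint sets and the $p_{i,E}$ are integers with $1\le p_{i,E}<|E|$. The integer hull of its 0/1 version, lifted by the indicators $\lambda$, is the embedding of (13). It has a network representation [15, Sect. 5.3].

**Proposition 6** *Suppose every set $E$ in (13) has at most $\ell$ elements, and these have distinct colours in a common $h$-colouring of $[n]$. Then both statements of Theorem 2 hold with $M=|\mathcal E_1\cup\dots\cup\mathcal E_m|$.*

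*Proof* Each alternative is the independent set polytope of a partition matroid. Its components with at least two elements are exactly the members of $\mathcal E_i$. □

Up to a polylogarithmic factor, the number of variables needed depends only on $n$, $m$ and the number of different sets that occur. The right-hand sides and the way the sets overlap play no further role.

### 5.2 Periodic schedules

Let $q\ge2$ and $n=\ell q$, and index the variables by $[\ell]\times\mathbb Z_q$. Let $\mathcal S$ be a set of $m$ shift vectors $\omega\in\mathbb Z_q^\ell$ with $\omega_1=0$. Any $m\le q^{\ell-1}$ is possible. The following constraint generalizes (4) to $\ell$ schedules:

$$\bigvee_{\omega\in\mathcal S}\ \bigwedge_{u\in\mathbb Z_q}\Big(\sum_{j=1}^\ell x_{j,\,u+\omega_j}\le1\Big),\qquad x\ge0. \tag{14}$$

**Proposition 7** *Every formulation of the Cayley embedding of (14) with $N$ constraints of arity $k$ satisfies*
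$$\min\{D,N\}=\Omega\Big(\frac{mn}{\big(\log n\,(\log N+k\log n)\big)^\ell}\Big).$$

*Proof* Colour each variable by its first index. This gives an $(\ell,1,\ell)$ block structure. Every block has $\beta=-1$. Each block determines its pair $(\omega,u)$, so $M=mq=mn/\ell$. Apply Theorem 1. □

Thus, for every $m$ polynomial in $n$, there are network-representable disjunctions whose embeddings need $mn/\mathrm{polylog}(n)$ variables, even if quasi-polynomially many inequalities are allowed. For $0<\varepsilon<1$, reducing the number of variables of a linear formulation to $(mn)^{1-\varepsilon}$ forces
$$\log (nN)=\Omega\big((mn)^{\varepsilon/\ell}/\log n\big).$$

### 5.3 Other encodings of the alternatives

So far the formulation had to contain the indicators $\lambda$. When $m$ is at most a third of the dimension, this requirement can be dropped.

**Proposition 8** *For all $q\ge2$ and $1\le m\le q$, there is a network-representable disjunction of $m$ partition matroid polytopes in dimension $2q+m$ with the following property. Every sharp MIP formulation of it with $N$ linear inequalities has*
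$$\Omega\Big(\frac{mq}{(\log q\cdot\log(qN))^2}\Big)$$
*variables, whatever the number and the meaning of its integer variables.*

*Proof* Let $P_1,\dots,P_m$ be the alternatives of (14) for $\ell=2$. Put
$$P_i'=P_i\times\{t\,\epsilon^i:0\le t\le1\}\subset\mathbb R^{2q}\times\mathbb R^m,$$
and call the new coordinates $y$. Each $P'_i$ is a partition matroid polytope, and its tree has one additional leaf.

The inequality $\sum_iy_i\le1$ is valid for $\operatorname{conv}(\bigcup_iP'_i)$. The face that it defines is the Cayley embedding of the $P_i$, with $y$ in place of $\lambda$. Adding the equation $\sum_iy_i=1$ to the relaxation of a sharp formulation therefore gives a formulation of that embedding. Now apply Proposition 7. □

For $m=q$ the dimension is $n=3q$, and every sharp formulation of polynomial size has $\Omega(n^2/\log^4n)$ variables. Balas' formulation has $O(n^2)$. In particular, a logarithmic encoding of the alternatives cannot remove most of the copies.

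### 5.4 Trading variables for inequalities

When the blocks are dense, extra inequalities do save variables. The following statement locates the trade-off up to a factor of order $t\log^\ell n$.

**Proposition 9** *Consider (14) with all $q^{\ell-1}$ shift vectors, and let $t$ be an integer with $\log n\le t\le q$. Its Cayley embedding has a linear formulation with $2^{O(t)}$ inequalities and $O(q^\ell/t^{\ell-1})$ auxiliary variables. Every linear formulation with $2^{O(t)}$ inequalities has $\Omega(q^\ell/(t\log n)^\ell)$ variables in total.*

*Proof* Split each colour class into $\lceil q/t\rceil$ groups of size at most $t$. Let $\mathcal W$ consist of all unions of one group from each class. Every block lies in exactly one member of $\mathcal W$. Let $r_{i,W}$ be the sum of the rank functions of those blocks of the $i$th alternative that lie in $W$. Proposition 1 gives the upper bound, because $|\mathcal W|=\lceil q/t\rceil^\ell$ and $|W|\le\ell t$. The lower bound is Proposition 7. □

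### 5.5 Conic and approximate formulations

Three-dimensional second-order, exponential and power cone constraints have arity 3. A linear matrix inequality of order $p$ has arity at most $p^2$. By Proposition 7, quasi-polynomially many such constraints, with $p$ polylogarithmic in $n$, still need $mn/\mathrm{polylog}(n)$ variables to describe the embedding of (14). Some bound on the arity is necessary, since $P^{emb}$ is itself a single convex constraint.

Exactness is not needed either. Suppose a relaxation of this embedding with polynomially many linear inequalities violates no cut inequality by more than $n^\gamma$, for some $\gamma\ge0$. By Theorem 1, it has $\Omega(mn^{1-5\ell\gamma}/\log^{2\ell}n)$ variables.

## 6 Final remarks

For disjunctions of matroid polytopes with small components and a bounded colouring, we have determined the number of variables in a compact formulation of the Cayley embedding up to a polylogarithmic factor. Equal components can share their flow variables, and no other choice of auxiliary variables does substantially better. When the components are distinct, a formulation with far fewer variables than the flow formulation must have superpolynomially many inequalities. This gives a theoretical reason for generating the cut inequalities of [15] by separation.

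Four questions are not settled here.

- The colouring is used only in Proposition 5 and through the factor $h$ in Proposition 3. We do not know whether Theorem 2 holds without it.
- Our bound deteriorates exponentially with $\ell$ and is trivial when each alternative has only one nontrivial block. It therefore says nothing about unions of faces of a simplex.
- For $m$ much larger than $n$, the bounds concern formulations that contain the indicators $\lambda$. Other encodings are not covered in that range.
- The gap in Proposition 9 remains.
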